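\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\p}{\bm{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\APX}{\textsf{APX}}
\newcommand{\NP}{\textsf{NP}}
\DeclareMathOperator{\cut}{cut}

\title{Pricing Data for Budget-Constrained Buyers:\\ Short Proofs and a Tight Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chaudhury, Garg, Sharma, and Song proved that pricing datasets to maximize the
revenue from budget-constrained buyers is \APX-hard. We give a simpler proof.
It reduces from Max-Cut, creates two buyers per edge, and is verified by a
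three-row table. We also recover their two approximation guarantees, $2$ online
and $(1-1/e)^{-1}$ offline, by short arguments that invoke no theorem on
submodular maximization. The offline algorithm becomes deterministic. Finally,
a version of the reduction with more price levels shows that $(1-1/e)^{-1}$ is
the best possible ratio unless $\mathsf{P}=\mathsf{NP}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A dataset can be sold any number of times, so its seller never has to ration it.
She still faces a trade-off: a low price attracts more buyers, and a high price
takes more from those who remain. Budgets tie these decisions together, because
money spent on one dataset is unavailable for another. Chaudhury, Garg, Sharma,
and Song~\cite{CGSS26a} showed that the resulting problem is \APX-hard, and
complemented this theorem with two approximation algorithms. The purpose of this
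paper is to give elementary proofs of the hardness theorem and of both
approximation guarantees.

\paragraph{Buyers and their utilities.}
We use the model of~\cite{CGSS26a}. There are $m$ datasets and $n$ buyers. Buyer
$i$ has a budget $b_i>0$ and a value $\tau_{i,j}\ge 0$ for the whole of dataset
$j$. These numbers are rational and form the input. Given prices
$\p\in\mathbb{R}_{\ge0}^m$, buyer $i$ chooses fractions $\bm{x}\in[0,1]^m$ that
maximize $\sum_j(\tau_{i,j}-p_j)x_j$ subject to $\sum_j p_jx_j\le b_i$. Her
purchase places no restriction on the other buyers.

\paragraph{The seller's problem.}
As in~\cite{CGSS26a}, a buyer with several optimal bundles takes the one that
pays the seller most. Let $r_i(\p)$ be the payment of buyer $i$. The seller
maximizes the revenue $r(\p)=\sum_i r_i(\p)$, whose largest value we denote by
$\OPT$. A \emph{$\rho$-approximation algorithm} finds, in polynomial time, prices
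with revenue at least $\OPT/\rho$.

\section{Overview of Our Results}\label{sec:overview}

This section states the results and compares their proofs with the earlier ones.
The proofs themselves are in Sections~\ref{sec:algo} and~\ref{sec:hard}, which
can be read in either order.

\subsection{Buyer Payments and Candidate Prices}\label{sec:prelim}

We begin by rederiving two observations from~\cite[Section~2.2]{CGSS26a}. Buying
part of dataset $j$ lowers the utility of buyer $i$ exactly when
$p_j>\tau_{i,j}$. She therefore avoids such datasets, and buys the others until
either they or her money run out:
\begin{equation}\label{eq:rev}
 r_i(\p)=\min\Big(b_i,\ \sum_{j:\,p_j\le\tau_{i,j}}p_j\Big).
\end{equation}
The hardness proofs use nothing else about the model.

For the algorithms, let $w_{i,j}(q)=\min(b_i,q)\cdot\one(q\le\tau_{i,j})$ be what
buyer $i$ would pay if only dataset $j$ were on sale, at price $q$. Capping the
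summands in~\eqref{eq:rev} at $b_i$ does not change the minimum, so
\begin{equation}\label{eq:cap}
 r_i(\p)=\min\Big(b_i,\ \sum_j w_{i,j}(p_j)\Big).
\end{equation}
Let $P_j=\{\tau_{1,j},\dots,\tau_{n,j}\}$. No $w_{i,j}(q)$ decreases when $q$ is
rounded up to the nearest element of $P_j$, or is replaced by any element of
$P_j$ if it exceeds them all. Hence some optimal price vector $\p^*$ lies in
$P_1\times\dots\times P_m$.

\subsection{Computational Inapproximability}

The main theorem is Theorem~1 of~\cite{CGSS26a}. We prove it for a very
restricted class of markets.

\begin{theorem}\label{thm:apx}
Maximizing the revenue of a data market is \APX-hard. This holds even if every
budget is $1$ or $3$, and every buyer values two datasets at her budget and all
other datasets at zero.
\end{theorem}

The only earlier proof we know is the one in~\cite{CGSS26a}. It starts from a gap
version of Vertex Cover on bounded-degree graphs. Vertices become datasets and
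edges become buyers, and a large additional population of buyers penalizes high
prices. The analysis discretizes the prices, shows by an exchange argument that
optimal prices describe a minimum vertex cover, and uses the degree bound to
estimate the gap.

We keep the idea of turning vertices into datasets and edges into buyers, but
give each edge \emph{two} buyers. A poor buyer pays in full when some endpoint is
cheap, and a rich buyer pays in full when some endpoint is expensive. With prices
$1$ and $3$, failing either buyer costs the seller exactly one unit, so
\[
 \text{revenue}\;=\;3\cdot(\text{number of edges})+(\text{number of cut edges}).
\]
For arbitrary prices, the same three cases give this formula as an upper bound.
The proof thus needs no discretization, exchange argument, additional population,
or degree bound. Its only external ingredient is the \APX-hardness of Max-Cut.

With more than two levels of wealth, the same idea gives the exact threshold.
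This extension relies on Feige's theorem on maximum coverage, and it plays no
part in the proof of Theorem~\ref{thm:apx}.

\begin{theorem}\label{thm:tight}
For every constant $\rho<(1-1/e)^{-1}$, it is \NP-hard to approximate the maximum
revenue of a data market within a factor of $\rho$.
\end{theorem}

\subsection{Approximation Algorithms}

The next two statements recover the guarantees of Theorems~2 and~3
of~\cite{CGSS26a}. In the \emph{online} setting the budgets are known in advance.
The datasets arrive one at a time, together with the buyers' values for them, and
each must be priced on arrival.

\begin{theorem}\label{thm:greedy}
Greedy pricing is a $2$-approximation algorithm, even in the online setting.
\end{theorem}

\begin{theorem}\label{thm:lp}
Revenue maximization has a deterministic $(1-1/e)^{-1}$-approximation algorithm.
\end{theorem}

In~\cite{CGSS26a}, the first ratio comes from the theory of $k$-submodular
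maximization. The second comes from extending the revenue to a submodular set
function and running the randomized continuous greedy algorithm. Here each
analysis is one chain of inequalities. The first tracks unspent budgets. The
second rounds a linear program, which takes the place of continuous greedy. It is
essential that this program uses the capped payments in~\eqref{eq:cap}:
Appendix~\ref{app:cap} shows that its integrality gap is unbounded otherwise.

\section{Further Related Work}\label{sec:related}

The techniques used below are classical. Our contribution is to show how directly
they apply to this market.

\paragraph{Data pricing.}
Besides the results above, \cite{CGSS26a} proves \NP-hardness for two buyers and
studies market clearing; we do not revisit these topics. In a
sequel~\cite{CGSS26b}, the same authors show that optimal \emph{non-linear} prices
can be computed by a linear program. Our program is theirs with the coefficients
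capped at the budgets.

\paragraph{Hardness of item pricing.}
Max-Cut is a familiar starting point for pricing problems. The closest precedent
for our gadget is due to Elbassioni, Raman, Ray, and Sitters~\cite{ERRS09}, who
consider single-minded customers. They also encode the sides of a cut by two
prices and put several customers on an edge, making the profit an affine function
of the cut size. Geometrically spaced budgets, offset by geometrically growing
populations, are another standard device; see Briest and Krysta~\cite{BK07}. We
use this device for Theorem~\ref{thm:tight}.

\paragraph{Coverage and welfare maximization.}
Feige~\cite{Fei98} established the threshold $1-1/e$ for maximum coverage, and
Khot, Lipton, Markakis, and Mehta~\cite{KLMM08} established it for submodular
welfare. Kapralov, Post, and Vondr\'ak~\cite[Section~2.1]{KPV13} derive the latter
result from the former by a cyclic shift and a concavity argument. We borrow both
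steps for Theorem~\ref{thm:tight}, with price levels in the role of their agents.

\paragraph{Greedy algorithms and rounding.}
The greedy pricing rule is that of~\cite{CGSS26a}, and our analysis specializes
the usual factor-two argument~\cite{FNW78,LLN06}. Our rounding follows the
treatment of MAX SAT by Goemans and Williamson~\cite{GW94}. Rounding a linear
program is known to give the ratio $(1-1/e)^{-1}$ in two nearby problems: auctions
with budgets, by Andelman and Mansour~\cite{AM04}, and pricing for max-buying
unit-demand consumers, by Aggarwal, Feder, Motwani, and Zhu~\cite{AFMZ04}. Capping
bids at the budget is routine in the former setting.

\section{Approximation Algorithms}\label{sec:algo}

Throughout this section, $\p^*\in P_1\times\dots\times P_m$ is an optimal price
vector.

We first describe greedy pricing. When dataset $j$ arrives, let $s_{i,j}$ be the
budget that buyer $i$ would leave unspent if only datasets $1,\dots,j-1$ were on
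sale. By~\eqref{eq:cap}, adding dataset $j$ at price $q$ raises the revenue by
$g_j(q)=\sum_i\min(s_{i,j},w_{i,j}(q))$. The algorithm chooses a price
$p_j\in P_j$ that maximizes $g_j$.

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
Let $s_i=b_i-r_i(\p)$ be the budget left unspent at the end, so that
$0\le s_i\le s_{i,j}$ for all $j$. Then
\[
 r(\p)=\sum_j g_j(p_j)\ \ge\ \sum_j g_j(p_j^*)
 \ \ge\ \sum_i\sum_j\min\big(s_i,w_{i,j}(p_j^*)\big)
 \ \ge\ \sum_i\min\big(s_i,r_i(\p^*)\big).
\]
The last step holds because the inner sum either has a term equal to $s_i$, or
equals $\sum_j w_{i,j}(p_j^*)\ge r_i(\p^*)$. Both $s_i$ and $r_i(\p^*)$ are at
least $r_i(\p^*)-r_i(\p)$. Hence $r(\p)\ge\OPT-r(\p)$.
\end{proof}

Offline, we first find a probability distribution $y_j$ on each $P_j$, and then
round.

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Solve the linear program
\begin{equation}\label{eq:lp}
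\begin{aligned}
 \text{maximize}\quad & \sum_i b_iz_i\\
 \text{subject to}\quad
 & b_iz_i\le\sum_j\sum_{q\in P_j}w_{i,j}(q)\,y_{j,q},\qquad 0\le z_i\le1
   &&\text{for all } i,\\
 & \sum_{q\in P_j}y_{j,q}=1,\qquad y_j\ge0 &&\text{for all } j.
\end{aligned}
\end{equation}
Its value is at least $\OPT$, since we may take each $y_j$ to be the point mass at
$p_j^*$ and set $z_i=r_i(\p^*)/b_i$.

Given an optimal solution, draw each $p_j$ independently from $y_j$, and let
$X_{i,j}=w_{i,j}(p_j)/b_i\in[0,1]$. The constraints give
$\sum_j\E[X_{i,j}]\ge z_i$. By the union bound,
$1-\prod_j(1-x_j)\le\min(1,\sum_j x_j)$ for all $x_j\in[0,1]$. So~\eqref{eq:cap}
gives
\[
 r(\p)\ \ge\ F(\p):=\sum_i b_i\Big(1-\prod_j(1-X_{i,j})\Big).
\]
Using, in turn, independence, the bound $1-x\le e^{-x}$, and the concavity of
$1-e^{-z}$ on $[0,1]$, we get
\[
 \E[F(\p)]=\sum_i b_i\Big(1-\prod_j\big(1-\E[X_{i,j}]\big)\Big)
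 \ \ge\ \sum_i b_i(1-e^{-z_i})
 \ \ge\ (1-1/e)\sum_i b_iz_i .
\]
The equality above evaluates $\E[F]$ in polynomial time for any product
distribution. For $j=1,\dots,m$, replace $y_j$ by the point mass on $P_j$ that
maximizes $\E[F]$. A maximum is at least an average, so $\E[F]$ never decreases.
We end with fixed prices that satisfy $r(\p)\ge F(\p)\ge(1-1/e)\OPT$.
\end{proof}

\section{Inapproximability Results}\label{sec:hard}

For a graph $G=(V,E)$ and a set $S\subseteq V$, let $\cut(S)$ be the number of
edges with exactly one endpoint in $S$. Max-Cut, the problem of maximizing
$\cut(S)$, is \APX-hard~\cite{PY91,ACG99}. Its optimum $C^*$ is at least $|E|/2$,
the expected size of a uniformly random cut.

\begin{proof}[Proof of Theorem~\ref{thm:apx}]
Given $G$, create one dataset for each vertex and two buyers for each edge $uv$.
The \emph{poor} buyer has budget $1$ and values each of $u$ and $v$ at $1$. The
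\emph{rich} buyer has budget $3$ and values each of $u$ and $v$ at $3$. Both value
all other datasets at $0$, and so never pay for them.

For any prices $\p$, let $S(\p)=\{v: p_v\le1\}$. By~\eqref{eq:rev}, the two buyers
of an edge pay at most the following amounts.
\begin{center}
\begin{tabular}{c|cc|c}
 endpoints in $S(\p)$ & poor buyer & rich buyer & total\\ \hline
 two  & $1$ & $2$ & $3$\\
 one  & $1$ & $3$ & $4$\\
 none & $0$ & $3$ & $3$
\end{tabular}
\end{center}
The entry $2$ holds because both prices are at most $1$, and the entry $0$ because
both prices exceed the poor buyer's value. The other four entries are the budgets.
If all prices are $1$ or $3$, every entry is attained. Summing over the edges,
\[
 r(\p)\le 3|E|+\cut(S(\p)),\qquad\text{with equality for }\p\in\{1,3\}^V.
\]
Every subset of $V$ equals $S(\p)$ for some $\p\in\{1,3\}^V$. Therefore
\[
 \OPT=3|E|+C^*\le 7C^*
 \qquad\text{and}\qquad
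 C^*-\cut(S(\p))\le\OPT-r(\p)\quad\text{for all }\p.
\]
These are the two conditions for an L-reduction from Max-Cut. In particular, prices
with revenue at least $(1-\eps)\OPT$ give a cut of size at least $(1-7\eps)C^*$.
\end{proof}

Max-Cut is \NP-hard to approximate within any factor below $17/16$~\cite{Has01}.
Taking $7\eps<1/17$ shows that even these restricted markets are \NP-hard to
approximate within any factor below $119/118$.

\paragraph{The tight ratio.}
For general markets we use Feige's theorem~\cite{Fei98}, in the form stated
in~\cite[Section~2]{KPV13}.

\begin{lemma}[\cite{Fei98,KPV13}]\label{lem:feige}
For all fixed $c_0,\eps>0$ there is a constant $h$ with the following property.
Given a finite set $U$ and subsets $A_{g,a}\subseteq U$, indexed by
$g\in\{1,\dots,k\}$ and $a\in\mathbb{Z}_h$, it is \NP-hard to distinguish between
two cases:
\begin{itemize}
 \item YES: there are $a_1,\dots,a_k$ such that
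   $A_{1,a_1}\cup\dots\cup A_{k,a_k}=U$;
 \item NO: any $\ell\le c_0k$ of the sets cover at most
   $\big(1-(1-1/k)^\ell+\eps\big)|U|$ elements.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Fix a small $\eps>0$ and apply Lemma~\ref{lem:feige} with $c_0=\ln(1/\eps)$. The
bound in the NO case then holds for every $\ell$, since it exceeds $|U|$ when
$\ell>c_0k$. Instances with bounded $k$ can be decided by exhaustive search, so we
may assume that $(1-1/k)^k\ge1/e-\eps$.

Create one dataset for each of the $m=kh$ pairs $(g,a)$, and let
$L=\lceil m/\eps\rceil$. For each level $c\in\{0,\dots,h-1\}$ and each $u\in U$,
create a \emph{class} $(c,u)$ of $L^c$ identical buyers. Each of them has budget
$L^{-c}$. She values dataset $(g,a)$ at $L^{-c}$ if $u\in A_{g,a+c}$, and at $0$
otherwise. The market has polynomial size because $h$ is constant. Each of the
$h|U|$ classes has total budget $1$.

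In the YES case, price dataset $(g,a_g-c)$ at $L^{-c}$ for all $g$ and $c$. This
gives every dataset exactly one price. For a class $(c,u)$, choose $g$ with
$u\in A_{g,a_g}$. For each member of the class, the price of $(g,a_g-c)$ equals
both her value for it and her budget. So all budgets are spent, and $\OPT=h|U|$.

In the NO case, take any prices $\p$, and let $M_c$ be the set of datasets with
price in $(L^{-c-1},L^{-c}]$. Suppose that $u$ lies in none of the sets
$A_{g,a+c}$ with $(g,a)\in M_c$. Then class $(c,u)$ pays only for datasets priced
at most $L^{-c-1}$, so it pays at most $L^c\cdot m\cdot L^{-c-1}\le\eps$ in total.
Every other class at level $c$ pays at most $1$, and its element $u$ is covered by
these $|M_c|$ sets. Hence
\[
 r(\p)\le|U|\sum_{c=0}^{h-1}\Big(1-(1-1/k)^{|M_c|}+2\eps\Big)
 \le h|U|\big(1-(1-1/k)^k+2\eps\big)
 \le h|U|\,(1-1/e+3\eps).
\]
The middle step holds because $1-(1-1/k)^x$ is concave and increasing in $x$, and
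the disjoint sets $M_c$ have average size at most $m/h=k$. If $\eps$ is small
enough that $1-1/e+3\eps<1/\rho$, a $\rho$-approximation algorithm distinguishes
the two cases.
\end{proof}

\appendix
\section{The Linear Program without Caps}\label{app:cap}

Replace $w_{i,j}(q)$ by $q\cdot\one(q\le\tau_{i,j})$ in~\eqref{eq:lp}. Up to
notation, the result is the linear program of~\cite[Section~2.3]{CGSS26b}. That
paper identifies its integrality gap with the largest ratio between the optimal
revenues from non-linear and linear prices, and conjectures that this ratio is at
most $2$~\cite[Conjecture~1]{CGSS26b}. The following example shows that it is
unbounded.

\begin{example}
Let $k\ge2$ and take a single dataset. For $c=0,\dots,k-1$, create a class of
$k^c$ buyers, each with value $k^{-c}$ and budget $k^{-c-1}$. The budgets sum to
$1$. If $y_1$ is uniform on the $k$ values, then $z_i=1$ is feasible for every
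buyer in the uncapped program, so that program has value $1$.

At price $q$, class $c$ pays $\min(1/k,\,k^cq)$ in total if $k^cq\le1$, and nothing
otherwise. In decreasing order, the numbers $k^cq$ that do not exceed $1$ are at
most $1,k^{-1},k^{-2},\dots$. Hence
\[
 \OPT\le\frac1k+\sum_{t\ge1}k^{-t}=\frac1k+\frac1{k-1}.
\]
The gap exceeds $2$ at $k=5$ and tends to infinity with $k$.
\end{example}

\end{document}
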